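# One Inequality Suffices for Extrapolating Perturbed Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the extrapolation theory of Cen, Zhu, Shen and Shi for language models that randomly perturb a prefix before predicting the next token. Their main result consists of five properties: adaptivity, contractivity, robustness, extrapolability and double robustness. We obtain all five, with the same assumptions and constants, from one inequality. It bounds the extrapolation uncertainty by a product of two factors, and each of the two original assumptions controls one factor. The proof is a single scalar estimate, uses no lemma, and is valid on arbitrary measurable spaces. We also show that the constant is optimal, and determine the exact worst case for every perturber on a finite prefix space.

*Keywords and phrases:* Dobrushin coefficient, double robustness, extrapolation, language models, perturbation.

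## 1 Introduction

### 1.1 Overview

A language model is trained on a small fraction of all possible prefixes and is then used on the rest. Two models can therefore agree on all the training prefixes and still disagree on a new one. Cen et al. (2026a) call the largest such disagreement within a model class its *extrapolation uncertainty*. They prove five guarantees for this quantity when each prefix $x$ is first replaced by a random neighbour, drawn from a distribution $T_x$.

In this paper, we derive the five guarantees from one observation. Fix a set of tokens, and let $f(y)$ be the difference between the probabilities that two base models assign to it after the prefix $y$. If the perturbed models agree at a training prefix $z$, then $f$ has mean zero under $T_z$. Their disagreement at any prefix $x$ is thus

$$
\Big|\sum_y f(y)\,T_x(y)\Big|=\Big|\sum_y f(y)\{T_x(y)-T_z(y)\}\Big|\le \max_y|f(y)|\cdot\sum_y|T_x(y)-T_z(y)| .
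$$

Each guarantee follows by bounding the two factors on the right.

### 1.2 Motivation

The last of the five properties says that the perturbed class extrapolates perfectly if either of two conditions holds. In semiparametric estimation, such double robustness is usually explained by an error term that is a product (see, e.g., Chernozhukov et al., 2018). This suggests proving a product bound first and reading off the other properties from it. Perfect, moderate and poor base classes then need no separate treatment.

### 1.3 Related works

Extrapolation uncertainty was introduced for regression by Shen and Meinshausen (2025). Cen et al. (2026a) adapted it to language models, and the model, the assumptions and the five properties below are theirs. Their proof is the only earlier one we know. The follow-up by Cen et al. (2026b) concerns the estimation of a learnable perturber.

The ingredients of our proof are not new. Subtracting $T_z$ from $T_x$ is a step in both the contractivity proof and the robustness proof of Cen et al. (2026a), and the former is the closest argument to ours. The estimate that follows the subtraction is the classical one behind the ergodicity coefficient of Dobrushin (1956); see also Gaubert and Qu (2015). What we add is that this step, applied once to a scalar function with both factors retained, is the whole proof of all five properties.

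Our sharpness analysis borrows from optimal recovery (Micchelli and Rivlin, 1977; DeVore et al., 2019). There, worst-case errors of linear functionals also take a product form and are computed by duality. Proposition 2 applies that method.

### 1.4 Contribution and organization

Our main contribution is the proof of Theorem 1. It replaces four separate arguments, along with the two supplementary theorems, two lemmas and two auxiliary assumptions through which they pass; see Table 1. In addition, Propositions 1 and 2 show how tight the result is. Neither is needed for Theorem 1.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement, where Section S1 contains the complete proof of Theorem 1.

## 2 Models and notation

Let $\mathcal X^*$ be the space of prefixes, with a metric $M$, and let $\mathcal V$ be the vocabulary. In language modelling both are finite. Unless stated otherwise, we allow arbitrary measurable spaces, which is the generality claimed in Remark 2 of Cen et al. (2026a). The training support is a nonempty set $\mathcal X\subseteq\mathcal X^*$, and $d(x,\mathcal X):=\inf_{z\in\mathcal X}M(x,z)$.

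A *model* is a Markov kernel $P(\cdot|x)$ from $\mathcal X^*$ to $\mathcal V$. A *perturber* is a Markov kernel $T_x=T(\cdot|x)$ from $\mathcal X^*$ to itself. Given a nonempty class of models $\mathcal P^{\rm base}$, define

$$
(TP)(A|x):=\int P(A|y)\,\mathrm dT_x(y),\qquad \mathcal P^{\rm perturb}:=\{TP:P\in\mathcal P^{\rm base}\}.
$$

We use the two standard expressions for the total variation distance between probability measures,

$$
\mathbb{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|=\tfrac12\|\mu-\nu\|_1 .
$$

Here $\|\mu-\nu\|_1$ is the $L^1$ distance between the densities with respect to any dominating measure, that is, $\sum_y|\mu(y)-\nu(y)|$ on a finite set. For two models, put $\mathbb{TV}_x(P,Q):=\mathbb{TV}(P(\cdot|x),Q(\cdot|x))$. We write $P\simeq Q$ if $P(\cdot|z)=Q(\cdot|z)$ for all $z\in\mathcal X$.

## 3 Theoretical analysis

### 3.1 Definition and assumptions

**Definition 1 (Extrapolation uncertainty).** For a class of models $\mathcal P$ and $\delta\ge0$, let

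$$
\mathcal U_{\mathcal P}(\delta):=\sup\{\mathbb{TV}_x(P,Q):\ d(x,\mathcal X)\le\delta,\ \ P,Q\in\mathcal P,\ \ P\simeq Q\}.
$$

The *global* uncertainty is $\mathcal U^{(\infty)}_{\mathcal P}:=\lim_{\delta\to\infty}\mathcal U_{\mathcal P}(\delta)$. The class is *extrapolable* if $\mathcal U_{\mathcal P}(\delta)=0$ for all $\delta\geq 0$.

Every prefix is at a finite distance from $\mathcal X$. Hence $\mathcal U^{(\infty)}_{\mathcal P}$ is the same supremum with $x$ unrestricted, and the two assumptions of Cen et al. (2026a) read as follows.

**Assumption 1.** For $P,Q\in\mathcal P^{\rm base}$, if $TP\simeq TQ$ then $P\simeq Q$.

**Assumption 2.** For every $x\in\mathcal X^*$ there is $z\in\mathcal X$ with $T_x=T_z$.

Their bounds involve two coefficients of the perturber,

$$
\eta_T(\delta):=\sup_{x:\,d(x,\mathcal X)\le\delta}\ \inf_{z\in\mathcal X}\mathbb{TV}(T_x,T_z),
\qquad
\alpha(T):=\sup_{x,x'\in\mathcal X^*}\mathbb{TV}(T_x,T_{x'}).
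$$

We need one more quantity, the largest disagreement between base models whose perturbed versions agree on the training support:

$$
B:=\sup\{\mathbb{TV}_y(P,Q):\ y\in\mathcal X^*,\ \ P,Q\in\mathcal P^{\rm base},\ \ TP\simeq TQ\}.
$$

### 3.2 Extrapolation guarantees

**Theorem 1 (Product bound and the five properties).** *For every base class, every perturber and every $\delta\ge0$,*

$$
\mathcal U_{\mathcal P^{\rm perturb}}(\delta)\le 2\,\eta_T(\delta)\,B. \tag{3.1}
$$

*In particular, the following hold.*

*(i) (Adaptivity). If Assumption 1 holds and $\mathcal P^{\rm base}$ is extrapolable, so is $\mathcal P^{\rm perturb}$.*

*(ii) (Contractivity). If Assumption 1 holds, then $\mathcal U^{(\infty)}_{\mathcal P^{\rm perturb}}\le2\alpha(T)\,\mathcal U^{(\infty)}_{\mathcal P^{\rm base}}$.*

*(iii) (Robustness). With no assumption, $\mathcal U_{\mathcal P^{\rm perturb}}(\delta)\le2\eta_T(\delta)$.*

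*(iv) (Extrapolability). If Assumption 2 holds, then $\mathcal P^{\rm perturb}$ is extrapolable.*

*(v) (Double robustness). $\mathcal P^{\rm perturb}$ is extrapolable under the hypotheses of either (i) or (iv).*

Parts (i)–(v) are Theorems 1–4 and Corollary 5 of Cen et al. (2026a). Their Theorem 3 is stated with an unspecified constant $C_{T,\delta}$, which its proof takes to be $\eta_T(\delta)$. Part (iii) gives that same constant.

**Table 1.** The two routes to the five properties.

| Property | Route in Cen et al. (2026a) | Substitution in (3.1) |
|---|---|---|
| Adaptivity | A perturbation radius, a perturbation cost (three suprema and an infimum), a comparison theorem, and a lemma that the cost vanishes | $B=0$ |
| Contractivity | An estimate for functions with values in signed measures | $\eta_T\le\alpha(T)$ and $B\le\mathcal U^{(\infty)}_{\mathcal P^{\rm base}}$ |
| Robustness | A second estimate, token by token, at a minimizing training prefix | $B\le1$ |
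| Extrapolability | A representation lemma, a generalized assumption, and a further theorem | $\eta_T=0$ |
| Double robustness | The first and fourth routes together | One factor is zero |

**Remark 1.** Our proof also avoids two steps of the original that need repair. The original contractivity proof infers $TP\simeq TQ$ from $P\simeq Q$, which can fail when some $T_z$ with $z\in\mathcal X$ puts mass outside $\mathcal X$. We start from $TP\simeq TQ$ instead. The original robustness proof takes a supremum over single tokens, whereas total variation requires sets of tokens. We work with a set from the outset.

### 3.3 Sharpness

We next show that the constant in Theorem 1 cannot be lowered.

**Proposition 1 (Optimality of the constant).** *Let $0<a\le1/2$ and $0<b\le1$. There is an example with two tokens and four prefixes in which Assumption 1 holds and, for all $\delta\ge1$,*

$$
\eta_T(\delta)=\alpha(T)=a,\qquad B=\mathcal U^{(\infty)}_{\mathcal P^{\rm base}}=b,\qquad \mathcal U_{\mathcal P^{\rm perturb}}(\delta)=2ab .
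$$

Thus (3.1) and part (ii) are attained, as is part (iii) when $b=1$. Part (i) of the supplementary theorem "Extrapolability under perturbation" in Cen et al. (2026a) is printed as $\mathcal U_{\mathcal P^{\rm perturb}}(\delta)\le\eta_T(\delta)$. Proposition 1 shows that it needs the factor 2 that appears in their main text. Part (ii) of that theorem is recovered in Proposition 3 below.

For a particular perturber, one can do better by subtracting a linear combination of the $T_z$.

**Proposition 2 (Exact worst case).** *Let $\mathcal X^*$ and $\mathcal V$ be finite, with $|\mathcal V|\ge2$. Let $S$ be the linear span of $\{T_z:z\in\mathcal X\}$, and for $\delta\ge0$ put*

$$
\kappa_T(\delta):=\max_{x:\,d(x,\mathcal X)\le\delta}\ \min_{\nu\in S}\|T_x-\nu\|_1 .
$$

*Then $\mathcal U_{\mathcal P^{\rm perturb}}(\delta)\le\kappa_T(\delta)B$ for every base class, and $\mathcal U_{\mathcal P^{\rm perturb}}(\delta)=\kappa_T(\delta)$ for some base class.*

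Consequently, a perturber makes every base class extrapolable if and only if every $T_x$ lies in $S$. Assumption 2 is a special case of this condition. Moreover, the choice $\nu=0$ gives $\kappa_T(\delta)\le1$, so under Assumption 1 perturbation never increases the global uncertainty, even when $\alpha(T)>1/2$.

## 4 Concluding remarks

The five extrapolation guarantees are instances of one product bound, with Assumption 1 controlling one factor and Assumption 2 the other. Like the original results, ours concern a fixed perturber shared by the whole class. When the perturber is learned, as in Cen et al. (2026b), two fitted models may use different perturbers, and (3.1) does not apply directly. We leave that case open.

---

# Supplement

## S1 Proof of the theorem

*Proof of Theorem 1.* Take $P,Q\in\mathcal P^{\rm base}$ with $TP\simeq TQ$ and a measurable set $A\subseteq\mathcal V$, and put $f(y):=P(A|y)-Q(A|y)$. Then $|f|\le B$, and $\int f\,\mathrm dT_z=0$ for every $z\in\mathcal X$. Hence, for all $x\in\mathcal X^*$ and $z\in\mathcal X$,

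$$
\big|(TP)(A|x)-(TQ)(A|x)\big|=\Big|\int f\,\mathrm d(T_x-T_z)\Big|\le B\,\|T_x-T_z\|_1=2B\,\mathbb{TV}(T_x,T_z). \tag{S1.1}
$$

Take the infimum over $z$, and then the supremum over $A$, over $(P,Q)$, and over $x$ with $d(x,\mathcal X)\le\delta$. This gives (3.1).

Since $B\le1$, part (iii) follows. Under Assumption 1, every pair in the definition of $B$ satisfies $P\simeq Q$, so $B\le\mathcal U^{(\infty)}_{\mathcal P^{\rm base}}$. This gives (i), and it gives (ii) because $\eta_T(\delta)\le\alpha(T)$ for all $\delta$. Under Assumption 2, $\eta_T(\delta)=0$ for all $\delta$, which gives (iv). Part (v) is (i) and (iv) together. ∎

## S2 An additional result and proofs of propositions

### S2.1 The perturbation cost

Cen et al. (2026a) reach adaptivity through a bound involving a perturbation cost. Theorem 1 does not use this bound, but we include it for completeness. Let $\mathcal X^*$ and $\mathcal V$ be finite. Let $R_\delta$ be the set of $y$ such that $T_x(y)>0$ for some $x$ with $d(x,\mathcal X)\le\delta$. Their radius and cost are

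$$
\rho_T(\delta):=\max_{y\in R_\delta}d(y,\mathcal X),\qquad
\mathcal E_\delta:=\max_{y\in R_\delta}\ \sup_{TP\simeq TQ}\ \inf_{P_0\simeq Q_0}\tfrac12\big\|(P-Q-P_0+Q_0)(\cdot|y)\big\|_1,
$$

where all four models range over $\mathcal P^{\rm base}$.

**Proposition 3 (Cost bound of Cen et al., 2026a).** $\ \mathcal U_{\mathcal P^{\rm perturb}}(\delta)\le\mathcal U_{\mathcal P^{\rm base}}(\rho_T(\delta))+\mathcal E_\delta$.

### S2.2 Proofs of propositions

The first two proofs share a construction. Given two tokens $0,1$ and a function $f:\mathcal X^*\to[-1,1]$, define models $P_+$ and $P_-$ by $P_\pm(1|y)=1-P_\pm(0|y)=\{1\pm f(y)\}/2$. Then

$$
\mathbb{TV}_y(P_+,P_-)=|f(y)|,\qquad \mathbb{TV}_x(TP_+,TP_-)=\Big|\sum_yf(y)T_x(y)\Big|. \tag{S2.1}
$$

*Proof of Proposition 1.* Let $\mathcal V=\{0,1\}$, let $\mathcal X^*=\{00,01,10,11\}$ with the Hamming distance, and let $\mathcal X=\{00\}$. Listing coordinates in this order, set

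$$
T_{00}=(0,a,0,1-a),\qquad T_x=(0,0,a,1-a)\ \text{ for } x\ne00,\qquad f=b\,\Big(0,-1,1,\frac a{1-a}\Big).
$$

Then $\eta_T(\delta)=\alpha(T)=a$ for $\delta\ge1$, and $\max|f|=b$ because $a\le1/2$. Take $\mathcal P^{\rm base}=\{P_+,P_-\}$. Since $f(00)=0$, we have $P_+\simeq P_-$, so Assumption 1 holds and $\mathcal U^{(\infty)}_{\mathcal P^{\rm base}}=b$. The mean of $f$ is $0$ under $T_{00}$ and $2ab$ under every other $T_x$. By (S2.1), we get $TP_+\simeq TP_-$, $B=b$, and $\mathcal U_{\mathcal P^{\rm perturb}}(\delta)=2ab$ for $\delta\ge1$. ∎

*Proof of Proposition 2.* The function $f$ in (S1.1) satisfies $\sum_yf(y)\nu(y)=0$ for all $\nu\in S$. The left side of (S1.1) is therefore at most $B\|T_x-\nu\|_1$ for every $\nu\in S$, which gives the upper bound.

For the equality, we use the following form of the Hahn–Banach theorem. If $S$ is a subspace of a normed space and $u$ is a vector, then some linear functional of norm at most one vanishes on $S$ and takes the value $\operatorname{dist}(u,S)$ at $u$. Apply this in $\ell^1(\mathcal X^*)$ with $u=T_x$, where $x$ attains the maximum in $\kappa_T(\delta)$. We obtain $f:\mathcal X^*\to[-1,1]$ with mean zero under every $T_z$, $z\in\mathcal X$, and mean $\kappa_T(\delta)$ under $T_x$. By (S2.1), the base class $\{P_+,P_-\}$ has $\mathcal U_{\mathcal P^{\rm perturb}}(\delta)\ge\kappa_T(\delta)$. The upper bound and $B\le1$ give equality. ∎

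*Proof of Proposition 3.* Let $TP\simeq TQ$, $P_0\simeq Q_0$ and $y\in R_\delta$. By the triangle inequality,

$$
\mathbb{TV}_y(P,Q)\le\mathbb{TV}_y(P_0,Q_0)+\tfrac12\big\|(P-Q-P_0+Q_0)(\cdot|y)\big\|_1 .
$$

The first term on the right is at most $\mathcal U_{\mathcal P^{\rm base}}(\rho_T(\delta))$. Taking the infimum over $(P_0,Q_0)$ gives $\mathbb{TV}_y(P,Q)\le\mathcal U_{\mathcal P^{\rm base}}(\rho_T(\delta))+\mathcal E_\delta$. The claim follows, because $\mathbb{TV}_x(TP,TQ)\le\sum_{y\in R_\delta}T_x(y)\,\mathbb{TV}_y(P,Q)$ whenever $d(x,\mathcal X)\le\delta$. ∎
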